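\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\begin{document}
\title{Singular Values of Correlated Gaussian Matrices\\
from Two Determinant Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To interpret the singular values of a large data matrix, one must know what
noise alone would produce. For centred Gaussian noise with covariance
$C_{ij}D_{ab}$, Sengupta and Mitra found a closed equation for the averaged
resolvent by replicas and planar diagrams. We give a short elementary proof.
It bounds two averages, involving a determinant and its inverse square root,
and combines them by H\"older's inequality. No Gaussian integration by parts,
Poincar\'e inequality or stability analysis is needed. For $p\times q$
matrices with $q\to\infty$, we obtain the equation in operator norm when
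$(p+q)\|C\|\|D\|$ is bounded. We obtain the predicted distribution of singular
values, almost surely, whenever $\|C\|\|D\|$ grows subexponentially in $q$.
\end{abstract}

Noise in an image time series is seldom white. Its strength changes from pixel
to pixel, and filtering correlates it in space and in time. A common model
takes its covariance to be the product of a spatial and a temporal factor. The
main result of Sengupta and Mitra \cite{SM} is an equation which gives the
resolvent, and hence the singular value spectrum, of a large Gaussian matrix of
this kind. It contains the Marchenko--Pastur law \cite{MP} as a special case.

Their derivation is formal. Rigorous forms of the result, some of them earlier,
come from resolvent methods and from free probability
\cite{Girko,BKV,Shl,Zhang}; see \cite{CH} for an account. The simplest proof
known to us is the Gaussian one of Hachem, Khorunzhiy, Loubaton, Najim and
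Pastur \cite{HKLNP}. It has three stages. Integration by parts on the entries
of the resolvent gives the equation with error terms. The Poincar\'e--Nash
inequality bounds these errors. A stability estimate, uniform in the dimension,
then shows that an approximate solution is close to the exact one. Recent work
on more general models follows the same plan \cite{Deitmar}.

In this paper we remove all three stages. We never form an approximate
equation. We compare the random matrix directly with the exact solution, using
the Cauchy--Binet formula, one Gaussian integral, and Chernoff's bound for a sum
of independent squares. The comparison holds with explicit constants for all
dimensions and all product covariances.

Several ingredients are borrowed. The Gaussian integral is the one-replica case
of the integral used in \cite{EJ,SM}. That one replica (the ``annealed''
average) already gives the right spectrum is a familiar heuristic \cite{LNV};
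see also the spin-glass derivation in \cite{AABF}. The saddle point value
$\Delta_0$ below appears in \cite{MSS,HKLNP}. The mean determinant is a
standard tool for bounding channel capacity \cite{SL,Gao}, and random
determinants were compared with their means in \cite{FRZ} by concentration of
measure. Solving the deterministic equation by iterating an analytic map is
also standard \cite{HRS}. What we have not found elsewhere is the pairing of
the two averages, which turns the annealed calculation into a proof.

Let $M$ be a real $p\times q$ Gaussian matrix with
\begin{equation}
\av{M_{ia}}=0,\qquad \av{M_{ia}M_{jb}}=C_{ij}D_{ab},
\end{equation}
where $C$ and $D$ are nonzero and positive semidefinite. Put
$\sigma^2=\|C\|\|D\|$, with $\|\cdot\|$ the operator norm. Let
$\lambda_1^2,\dots,\lambda_q^2$ be the eigenvalues of $M^TM$. For $z$ in
$\Omega=\mathbb C\setminus[0,\infty)$ write
\[
R(z)=(z-M^TM)^{-1},\qquad \tilde G(z)=\av{R(z)}.
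\]
The equation of \cite{SM} is
\begin{equation}\label{SM}
G=\Psi_z(G),\qquad
\Psi_z(G)=\Bigl(z-D\,\Tr\frac{C}{1-C\Tr(DG)}\Bigr)^{-1}.
\end{equation}
Its solutions are the matrices $g=(z-\beta D)^{-1}$ for which
\begin{equation}\label{ab}
\alpha=\Tr\frac{D}{\beta D-z},\qquad \beta=\Tr\frac{C}{1+\alpha C}.
\end{equation}
We call a solution \emph{physical} if $\beta$ lies in the closed convex cone
$S_z\subset\mathbb C$ generated by $1$ and $-z$. For $z<0$ this means
$\beta\ge0$. In the limits below, $q\to\infty$ and $p,C,D$ may depend on $q$.

\medskip\noindent\textbf{Theorem.} {\itshape
\textup{(i)} For each $z\in\Omega$, Eq.~\eqref{SM} has exactly one physical
solution $g(z)$. It is analytic in $z$, and
$q^{-1}\Tr g(z)=\int(z-x)^{-1}\mu_q(dx)$ for a probability measure $\mu_q$ on
$[0,\infty)$.

\textup{(ii)} If $(p+q)\sigma^2$ is bounded, then, locally uniformly on
$\Omega$,
\begin{equation}\label{main}
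\|\tilde G(z)-g(z)\|\to0,\qquad \|\tilde G(z)-\Psi_z(\tilde G(z))\|\to0 .
\end{equation}
Moreover $v^T(R-g)v\to0$ almost surely, for any deterministic sequence of real
unit vectors $v$.

\textup{(iii)} If merely $\ln(1+\sigma^2)=o(q)$, then almost surely
$q^{-1}\Tr(R-g)\to0$ locally uniformly on $\Omega$, and
\begin{equation}\label{density}
\frac1q\sum_{n=1}^q f(\lambda_n^2)-\int f\,d\mu_q\to0
\end{equation}
for every continuous $f$ on $[0,\infty)$ vanishing at infinity.}
\medskip

In the scaling of \cite{SM}, $p/q$ is fixed and the entries have variance
$O(1/q)$. Then $\sigma^2\le\Tr C\,\Tr D=O(q)$, so (iii) applies however strong
the correlations are. Part (ii) asks that $u^TMv$ have variance $O(1/q)$
uniformly over unit vectors $u,v$. An example at the end shows that
\eqref{main} can fail without such a condition.

The idea is easiest to see for white noise of variance $\sigma^2$. For a fixed
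vector $x$, $|Mx|^2$ is distributed as $P|x|^2$, where $P/\sigma^2$ is a
$\chi^2_p$ variable. An averaged Gaussian integral over one vector therefore
cannot tell the matrix $M^TM$ from the number $P$. This gives the resolvent
exactly, but in an ensemble weighted by $\det(1+M^TM)^{-1/2}$. The replica
method removes the weight by continuing the number of vectors to zero. We show
instead that the weight is seldom much below its mean, by averaging the
determinant itself. Correlations add no work, so we treat general $C$ and $D$
at once.

Part (i) is deterministic and is proved, independently, in Step 4. Until then
take $z=-1$, and let $\alpha,\beta>0$ solve \eqref{ab}. After orthogonal changes
of basis, $C$ and $D$ are diagonal, with entries $c_i$ and $d_a$. Fix a real
unit vector $v$, and set $K=\alpha\beta$ and
\begin{gather*}
\Delta=\det(1+M^TM),\qquad
\Delta_0=e^{-K}\det(1+\alpha C)\det(1+\beta D),\\
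X=v^T\bigl[(1+M^TM)^{-1}-(1+\beta D)^{-1}\bigr]v,\qquad
L=4q^{3/2}(1+\sigma^2).
\end{gather*}
The two bounds we need are
\begin{align}
\av{\Delta/\Delta_0}&\le L,\label{A}\\
\av{(\Delta_0/\Delta)^{1/2}e^{sX}}&\le L\,e^{s^2\sigma^2}
\qquad(s\in\mathbb R).\label{B}
\end{align}
Both rest on the elementary inequalities
\begin{equation}\label{elem}
u^\gamma\le1-\gamma+\gamma u\le e^{\gamma(u-1)}
\qquad(u\ge0,\ 0\le\gamma\le1).
\end{equation}
Eq.~\eqref{ab} says that the numbers $\beta d_a/(1+\beta d_a)$ add up to $K$,
and so do the numbers $\alpha c_i/(1+\alpha c_i)$. Using them for $\gamma$ and
multiplying, we get
\begin{equation}\label{det}
u^K\le\frac{\det(1+u\beta D)}{\det(1+\beta D)}\le e^{K(u-1)},
\quad\mbox{and the same with $\alpha C$ in place of $\beta D$.}
\end{equation}

\medskip
Step 1) \emph{The determinant.} By the Cauchy--Binet formula, $\Delta$ is the
sum of the squares of all minors of $M$, the empty minor being $1$. The entries
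of $M$ are now independent and centred, so the $k!$ terms of a $k\times k$
minor are orthogonal. Thus
\[
\av\Delta=\sum_{k=0}^q k!\,e_k(C)\,e_k(D),
\]
where $e_k(C)\ge0$ is the coefficient of $x^k$ in $\det(1+xC)$. For $u\ge0$,
\eqref{det} gives
\[
(Ku^2)^k e_k(C)e_k(D)\le\det(1+u\alpha C)\det(1+u\beta D)
\le\Delta_0e^{K(2u-1)}\le\Delta_0e^{Ku^2}.
\]
Choose $Ku^2=k$. The term $k=0$ of the sum is then at most $\Delta_0$, and
each other term is at most $k!(e/k)^k\Delta_0\le e\sqrt k\,\Delta_0$ by
Stirling's bound. Since $1+eq^{3/2}\le L$, this proves \eqref{A}.

\medskip
Step 2) \emph{The inverse square root.} Let $P=\sum_ic_iy_i^2$, with $y_i$
independent standard normal variables. For fixed $x$, the vector $Mx$ is
Gaussian with covariance $(x^TDx)C$. So $x^TAx$ has the same law for $A=M^TM$
as for $A=PD$. Now average the formula
\[
\frac{e^{s\,v^T(1+A)^{-1}v}}{\det(1+A)^{1/2}}
=\int_{\mathbb R^q}\frac{dx}{(2\pi)^{q/2}}\;
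e^{-|x|^2/2+\sqrt{2s}\,v^Tx}\;e^{-x^TAx/2},
\]
in which $\sqrt{2s}$ is imaginary if $s<0$. Fubini's theorem applies because
the last factor is at most $1$. We obtain the exact identity
\begin{equation}\label{exact}
\av{\Delta^{-1/2}e^{sX}}=\av{\det(1+PD)^{-1/2}e^{sY}},\qquad
Y=v^T\bigl[(1+PD)^{-1}-(1+\beta D)^{-1}\bigr]v .
\end{equation}
The only random quantity on the right is the number $P$.

Put $w=P/\beta$, $N=\beta/\|C\|$ and $I(w)=w-1-\ln w$. From
$\ln\sqrt w\le\sqrt w-1$ we have $I(w)\ge(\sqrt w-1)^2$. The function
$(1+x^2)^{-1}$ is $1$-Lipschitz, so
\[
|Y|\le\|D\|^{1/2}\,\bigl|\sqrt P-\sqrt\beta\bigr|\le\sigma\sqrt{NI(w)},
\qquad\mbox{whence}\qquad sY\le s^2\sigma^2+NI(w)/4 .
\]
The lower bound in \eqref{det} gives
\[
\det(1+PD)\ge\det(1+\beta D)\,w^K=\det(1+\beta D)\,e^{\alpha P-K-KI(w)}.
\]
Insert these two estimates in \eqref{exact}, and absorb $e^{-\alpha P/2}$ into
the density of $y$. This changes the variance of $y_i$ to $1/(1+\alpha c_i)$
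and produces a factor $\det(1+\alpha C)^{-1/2}$. Marking the new law by a
prime, we find
\begin{equation}\label{tilt}
\av{(\Delta_0/\Delta)^{1/2}e^{sX}}\le e^{s^2\sigma^2}\av{e^{\kappa I(w)}}',
\qquad \kappa=\frac K2+\frac N4 .
\end{equation}

It remains to apply Chernoff's argument. Let $m=K+N$ and
$\gamma_i=(\alpha+\|C\|^{-1})\,c_i/(1+\alpha c_i)$. These numbers lie in
$[0,1]$, and they add up to $m$ by \eqref{ab}. Under the primed law,
$mw=\sum_i\gamma_i\xi_i^2$ with independent standard normal $\xi_i$. By
\eqref{elem},
\[
\av{e^{(1-u)mw/2}}'=\prod_i(1-\gamma_i+\gamma_iu)^{-1/2}\le u^{-m/2}
\qquad(u>0).
\]
Markov's inequality with $u=1/r$ bounds $\Pr'(w\ge r)$ for $r\ge1$, and
$\Pr'(w\le r)$ for $0<r\le1$, by $e^{-mI(r)/2}$. As $I$ decreases on $(0,1]$
and increases on $[1,\infty)$, it follows that
$\Pr'(I(w)\ge h)\le2e^{-mh/2}$. Since $m/2-\kappa=N/4$,
\[
\av{e^{\kappa I(w)}}'\le1+2\kappa\int_0^\infty e^{-Nh/4}\,dh=3+\frac{4K}{N}.
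\]
Finally $K/N=\alpha\|C\|\le\|C\|\Tr D\le q\sigma^2$, so the right side is at
most $L$. This proves \eqref{B}.

\medskip
Step 3) \emph{Removing the weight.} By H\"older's inequality,
\[
\av{e^{2sX/3}}\le\av{\Delta/\Delta_0}^{1/3}
\av{(\Delta_0/\Delta)^{1/2}e^{sX}}^{2/3}\le L\,e^{2s^2\sigma^2/3}.
\]
Apply Markov's inequality to this bound with $s=\pm h/(2\sigma^2)$. Apply it
also to \eqref{A}, and to \eqref{B} with $s=0$. The results are
\begin{equation}\label{tails}
\Pr\bigl(|X|\ge h\bigr)\le2L\,e^{-h^2/(6\sigma^2)},\qquad
\Pr\bigl(|\ln(\Delta/\Delta_0)|\ge h\bigr)\le2L\,e^{-h/2},
\end{equation}
for all $h>0$ and all $p,q,C,D$. Any other negative point $z=-t$ is reached by
replacing $M,D,\sigma^2$ with $M/\sqrt t,\,D/t,\,\sigma^2/t$. Then
$\alpha,\beta$ solve the original \eqref{ab} at $z=-t$, and
$X=-t\,v^T[R(-t)-g(-t)]v$.

\medskip
This completes the probabilistic estimates. What follows is the usual passage
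to complex $z$. We use Vitali's theorem in the following form: a sequence of
analytic functions on $\Omega$ which is locally uniformly bounded, and converges
at the negative rationals, converges locally uniformly. If the limit vanishes
at those points, it vanishes identically.

\medskip
Step 4) \emph{The physical solution.} Write $S=S_z$, let $S^*$ be its complex
conjugate, and let $\tau=\cos(\frac12\arg(-z))>0$. Projection on the bisector
shows that $|a+b|\ge\tau|a|$ when $a,b$ both lie in $S$, or both in $S^*$.
Hence
\begin{equation}\label{cone}
\|R(z)\|\le\frac1{\tau|z|},\qquad
\|(z-\beta D)^{-1}\|\le\frac1{\tau|z|}\ \ (\beta\in S),\qquad
\|(1+\alpha C)^{-1}\|\le\frac1\tau\ \ (\alpha\in S^*).
\end{equation}
Inversion exchanges $S\setminus\{0\}$ and $S^*\setminus\{0\}$. So the first
formula in \eqref{ab} maps $S$ into $S^*$, and the second maps $S^*$ into $S$.
Their composition $\Phi_z:S\to S$ is bounded by $\Tr C/\tau$, and its fixed
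points give the physical solutions.

For $z<0$, $\Phi_z$ is positive and increasing. The ratio
$\Phi_z(\beta)/\beta=\sum_ic_i/(\beta+c_i\alpha\beta)$ is strictly decreasing,
because $\alpha\beta=\sum_a\beta d_a/(\beta d_a-z)$ increases with $\beta$.
Thus the iterates of $\Phi_z$ starting at $0$ increase to the only fixed
point. These iterates are analytic in $z\in\Omega$ and locally uniformly
bounded. By Vitali's theorem they converge on all of $\Omega$, to an analytic
fixed point $\beta(z)\in S_z$.

For nonreal $z$ and $\beta\in S$, the number $\alpha$ is nonreal, so
$1+\alpha c_i$ is interior to $S^*$ when $c_i>0$. Thus $\Phi_z$ maps $S$ into
its interior, which is conformally a disc. By Schwarz's lemma, two fixed points
would force $\Phi_z$ to be the identity, which is unbounded. This gives
uniqueness.

The function $q^{-1}\Tr g(z)$ maps the upper half plane into the lower one.
It is asymptotic to $1/z$ along the imaginary axis, where $\beta$ is bounded.
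By the Herglotz representation it is the Stieltjes transform of a probability
measure. This measure has no mass on $(-\infty,0)$, where the function is real
and analytic. Part (i) is proved.

\medskip
Step 5) \emph{The limit.} In case (ii), $\sigma^2=O(1/q)$, so the first bound
in \eqref{tails} is summable in $q$ for fixed $h$ and $t$. By the
Borel--Cantelli lemma, almost surely $v^T(R-g)v\to0$ at all negative rationals.
By \eqref{cone} and Vitali's theorem the convergence is locally uniform on
$\Omega$. Bounded convergence gives the same for $v^T(\tilde G-g)v$, and
uniformly in $v$, since the sequence of vectors was arbitrary. A complex
symmetric matrix $A$ satisfies $\|A\|\le2\sup_v|v^TAv|$ over real unit vectors,
as one sees from its real and imaginary parts. This proves the first limit in
\eqref{main}.

For the second, note that $-\Tr(D\tilde G)\in S^*$, since it is an average of
nonnegative combinations of the numbers $(\lambda_n^2-z)^{-1}$. So
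$\Psi_z(\tilde G)$ is defined. Two uses of
$A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, with \eqref{cone}, give
\[
\|\Psi_z(\tilde G)-\Psi_z(g)\|
\le\frac{\|D\|}{\tau^2|z|^2}\cdot\frac{p\|C\|^2}{\tau^2}\cdot
q\|D\|\,\|\tilde G-g\|
=\frac{pq\sigma^4}{\tau^4|z|^2}\,\|\tilde G-g\|\to0 .
\]
As $\Psi_z(g)=g$, part (ii) follows.

In case (iii), $\ln L=o(q)$. The second bound in \eqref{tails}, with
$h=\epsilon q$, shows that almost surely $q^{-1}\ln(\Delta_0/\Delta)\to0$ at
every rational $t>0$. Here
\[
\ln\Delta=\ln\det(1+M^TM/t),\qquad
\ln\Delta_0=\ln\det(1+\alpha C)+\ln\det(1+\beta D/t)-\alpha\beta .
\]
By \eqref{ab} the last expression is stationary in $\alpha$ and $\beta$, so only
its explicit dependence on $t$ contributes to its derivative. Hence
\[
\frac{d}{dt}\ln(\Delta_0/\Delta)=\Tr[R(-t)-g(-t)].
\]
The analytic functions $q^{-1}\int_{-1}^z\Tr(R-g)$ therefore tend to zero at
the negative rationals. By \eqref{cone} and Vitali's theorem they tend to zero
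locally uniformly, and so do their derivatives. This gives \eqref{density} for
$f(x)=(z-x)^{-1}$. Such functions span a dense subspace of the continuous
functions vanishing at infinity, and the theorem is proved.\hfill$\square$

\medskip
We end with some cases met in practice.

Case 1) \emph{Signal plus noise.} Add to $M$ a matrix $M^0$ of rank $o(q)$. By
the minimax principle, the number of singular values above any level changes by
at most that rank. Under the hypothesis of (iii), \eqref{density} therefore
holds for $M^0+M$ with the same $\mu_q$, first for smooth $f$ of compact
support and then by approximation.

Case 2) \emph{Structure on one side only.}

a) For $C=1$ and $D=\mathrm{diag}(\sigma_a^2)$, the matrix $g$ is diagonal and
\[
g_{aa}=\Bigl(z-\frac{p\,\sigma_a^2}{1-\sum_b\sigma_b^2g_{bb}}\Bigr)^{-1}.
\]

b) For $D=1$ and $C$ with eigenvalues $\sigma_i^2$, the trace $G=\Tr g$
satisfies
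\[
z=\frac qG+\sum_{i=1}^p\frac{\sigma_i^2}{1-\sigma_i^2G}.
\]
When the $\sigma_i$ are equal, this is the Marchenko--Pastur equation.

Case 3) \emph{Complex noise.} Let $M=C^{1/2}WD^{1/2}$, where $W$ has
independent standard complex Gaussian entries. Use adjoints and complex unit
vectors throughout. Step 1 is unchanged, with squared moduli of minors. In
Step 2 take $x$ and $y$ complex, with integrand
$\pi^{-q}\exp[-x^\dagger(1+A)x+2\sqrt{2s}\,\mathrm{Re}\,v^\dagger x]$. The
exponents in \eqref{exact}, \eqref{tilt} and the Chernoff bound are doubled,
and the outcome is $\av{(\Delta_0/\Delta)e^{2sX}}\le Le^{2s^2\sigma^2}$. This
implies \eqref{B} by the Cauchy--Schwarz inequality, so the theorem holds here
too.

Small entries alone do not imply \eqref{main}. Take $M=\xi uv^T$, with $\xi$ a
real standard normal variable and $u,v$ unit vectors with equal coordinates.
Each entry has variance $1/(pq)$. Yet in all dimensions
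$-v^T\tilde G(-1)v=\av{(1+\xi^2)^{-1}}=0.655\ldots$, while
$-v^Tg(-1)v=(\sqrt5-1)/2=0.618\ldots$.

Longer methods give results beyond the equation of \cite{SM} which we have not
attempted, namely sharper rates for traces, a central limit theorem
\cite{HKLNP}, and the extension to non-Gaussian entries \cite{Zhang,Deitmar}.

\begin{thebibliography}{99}
\bibitem{SM} A. M. Sengupta and P. P. Mitra, Distributions of singular values
for some random matrices, Phys. Rev. E {\bf 60}, 3389 (1999); preprint 1997.
\bibitem{MP} V. A. Marchenko and L. A. Pastur, Math. USSR-Sb. {\bf 1}, 457
(1967).
\bibitem{Girko} V. L. Girko, Theory of Random Determinants, Kluwer, Dordrecht,
1990.
\bibitem{BKV} A. Boutet de Monvel, A. Khorunzhy and V. Vasilchuk, Markov
Process. Related Fields {\bf 2}, 607 (1996).
\bibitem{Shl} D. Shlyakhtenko, Int. Math. Res. Not. {\bf 1996}, 1013.
\bibitem{Zhang} L. Zhang, Spectral Analysis of Large Dimensional Random
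Matrices, Ph.D. thesis, National University of Singapore, 2006.
\bibitem{CH} R. Couillet and W. Hachem, Analysis of the limiting spectral
measure of large random matrices of the separable covariance type,
arXiv:1310.8094.
\bibitem{HKLNP} W. Hachem, O. Khorunzhiy, Ph. Loubaton, J. Najim and L. Pastur,
IEEE Trans. Inf. Theory {\bf 54}, 3987 (2008); arXiv:cs/0612076.
\bibitem{Deitmar} B. Deitmar, Spectral approximation for the separable
covariance mixture model, arXiv:2604.18181.
\bibitem{EJ} S. F. Edwards and R. C. Jones, J. Phys. A {\bf 9}, 1595 (1976).
\bibitem{LNV} G. Livan, M. Novaes and P. Vivo, Introduction to Random Matrices:
Theory and Practice, Springer, 2018; arXiv:1712.07903.
\bibitem{AABF} E. Agliari, F. Alemanno, A. Barra and A. Fachechi, A novel
derivation of the Marchenko--Pastur law through analog bipartite spin-glasses,
arXiv:1811.08298.
\bibitem{MSS} A. L. Moustakas, S. H. Simon and A. M. Sengupta, IEEE Trans. Inf.
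Theory {\bf 49}, 2545 (2003).
\bibitem{SL} H. Shin and J. H. Lee, IEEE Trans. Inf. Theory {\bf 49}, 2636
(2003).
\bibitem{Gao} X. Gao, B. Jiang, X. Li, A. B. Gershman and M. R. McKay,
Statistical eigenmode transmission over jointly-correlated MIMO channels,
arXiv:0903.1952.
\bibitem{FRZ} S. Friedland, B. Rider and O. Zeitouni, Ann. Appl. Probab.
{\bf 14}, 1559 (2004).
\bibitem{HRS} J. W. Helton, R. Rashidi Far and R. Speicher, Int. Math. Res.
Not. {\bf 2007}, rnm086.
\end{thebibliography}
\end{document}
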